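# Optimal Sample Complexity of Foundation Models for Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on randomized measurements can predict how observables of an unknown lattice Hamiltonian depend on the initial state, on $m_0$ control parameters and on time. Duan, Mo and Luo proved that $\widetilde O(T^{dk+(d+1)m_0+1}/\varepsilon^2)$ samples suffice in $d$ dimensions up to time $T$, apart from a truncation error set by a Pauli-weight cutoff $k$. Here we remove the truncation error and determine the optimal sample complexity up to logarithmic factors. It is $T^{d+1}\varepsilon^{-2}$ for random product test states. For all locally flat test distributions, which include entangled states, it is $T^{d+1}\varepsilon^{-\kappa}$ with $\kappa=2\log_{3/2}3\approx5.42$. The lower bounds hold for learners that read the measurement outcome of every qubit. The optimal learner is not computationally efficient, but we also give a polynomial-time learner that lowers the earlier exponent by $dm_0/2$.

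## I. Introduction

A quantum simulator answers one question per run: it prepares a state, evolves it at one setting of its controls, and returns one noisy measurement. A predictive model allows these answers to be reused at settings that were never run. Its experimental cost is the number of runs needed for training.

Several rigorous guarantees are available. Low-weight expansions predict local outputs of an arbitrary fixed process [2,3], and training on product states can transfer to entangled states [2,4,5]. For a fixed state and time, Lu et al. [6] give nearly matching bounds for learning the dependence on Hamiltonian parameters. Their class places no locality constraint on the fixed part of the Hamiltonian, and their exponent grows with the number of parameters. Hamiltonian learning gives efficient protocols when short-time data are available [7,8]. Covering arguments bound the sample complexity of a circuit class by its number of gates [9–11].

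The closest work is that of Duan, Mo and Luo [1], who treat states, parameters and times jointly, with a sample complexity independent of system size. Their error contains a term that vanishes only as the cutoff $k$ grows, while their horizon exponent grows with $k$. Reaching total error $\varepsilon$ therefore costs $T^{O(\log(1/\varepsilon))}$ samples. This leaves open which part of that cost is imposed by the dynamics.

In this work we answer that question. The horizon exponent is $d+1$, independently of the accuracy and of the number of parameters. The accuracy exponent is $2$ on the training distribution and $\kappa$ over all locally flat distributions. The upper bound on the training distribution applies the standard covering method [9–12] inside a light cone. The main new results are the exponent $\kappa$, the two matching lower bounds, and the improved polynomial-time guarantee.

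## II. Learning a Dynamical Family at the Optimal Rate

We use the setting of Ref. [1]. There are $n$ qubits on a box in $\mathbb Z^d$, and

$$H(z,\tau)=V_0(\tau)+\sum_{j=1}^{m_0}z_jV_j(\tau),\qquad V_j(\tau)=\sum_{P\ne I}v_{j,P}(\tau)P,\qquad z\in[-1,1]^{m_0}.$$

The family is *admissible* if every Pauli string $P$ that occurs has diameter at most $r$, and every $v_{j,P}$ is real on the real axis, and analytic and bounded by $J$ on the strip $|\mathrm{Im}\,\tau|\le\omega$. The learner knows the lattice and the constants $r\ge1$, $J>0$, $\omega>0$, but not the coefficients.

Let $U_z(t,0)$ be the propagator and $O(z,t)=U_z(t,0)^\dagger OU_z(t,0)$. The target is

$$F_O(z,t,\rho)=\operatorname{tr}[\rho\,O(z,t)].$$

The observable $O=a_II+\sum_{Q\neq I}a_QQ$ is *normalized and bounded-degree*: $\|O\|\le1$, each string $Q$ has weight $|Q|\le q$, and each qubit meets a bounded number of strings. By Corollary 4 of Ref. [2], $\Gamma:=\sum_Q|a_Q|$ is then bounded by a constant.

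Each training sample draws $(z,t)$ from an arbitrary distribution $\nu$ on $[-1,1]^{m_0}\times[0,T]$. It independently draws $\rho$ from $\mathcal D_0$, the uniform distribution on products of single-qubit Pauli eigenstates. After the evolution, each qubit is measured in a uniformly random Pauli basis. The sample consists of $(z,t,\rho)$ and this classical-shadow snapshot [13].

A test distribution $\mathcal D$ is *locally flat* if it is invariant under single-qubit Clifford gates. The error of a model $\widehat F_O$ is

$$\mathrm{err}_{\mathcal D}=\Big(\mathbb E_{(z,t)\sim\nu,\ \rho\sim\mathcal D}\,|\widehat F_O-F_O|^2\Big)^{1/2}.$$

Constants $c,C$ may depend on $d,m_0,r,J,\omega$ and the locality and degree of $O$, but never on $n$. The symbol $\widetilde O$ hides powers of $\log((2+T)/\varepsilon)$. We set

$$\kappa=2\log_{3/2}3=5.419\ldots$$

**Theorem 1 (Learning without truncation error).** Fix a normalized bounded-degree $O$, $0<\varepsilon\le1$ and $0<\delta<1/2$. There is a learner with the following guarantees for every admissible family and every $\nu$, each holding with probability at least $1-\delta$.

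(a) It achieves $\mathrm{err}_{\mathcal D_0}\le\varepsilon$ from
$$N=\widetilde O\!\left(\frac{(1+T)^{d+1}+\log(1/\delta)}{\varepsilon^{2}}\right)\text{ samples.}$$

(b) It achieves $\mathrm{err}_{\mathcal D}\le\varepsilon$ simultaneously for all locally flat $\mathcal D$ from
$$N=\widetilde O\!\left(\frac{(1+T)^{d+1}+\log(1/\delta)}{\varepsilon^{\kappa}}\right)\text{ samples.}$$

If the Hamiltonian is known to be static, $d+1$ can be replaced by $d$.

Theorem 1 of Ref. [1] gives error $\Delta_k+\varepsilon$ from $\widetilde O((1+T)^\alpha\varepsilon^{-2}\log(1/\delta))$ samples at fixed $k$. There $\alpha=dk+(d+1)m_0+1$ and $\Delta_k=\|O\|(2/3)^{(k+1)/2}$, which improves to $\|O\|3^{-(k+1)/2}$ for $\mathcal D_0$. Applied to $O/\|O\|$, our theorem reaches error $\Delta_k$ itself with $\widetilde O(3^k(1+T)^{d+1})$ samples at constant $\delta$. For example, take $d=m_0=2$, $\|O\|=1$ and total error $0.1$ on locally flat distributions. The horizon exponent falls from $29$ to $3$.

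For the admissible class, none of the exponents in (a) and (b) can be lowered.

**Theorem 2 (Matching lower bounds).** Let $\varepsilon\le10^{-4}$ and $T\ge C\log^4(1/\varepsilon)$, and let the lattice contain a cube of side $(T/\varepsilon)^C$. Take $O=Z_o$ for a suitable site $o$. Suppose a learner knows $\nu$ and $\mathcal D$, sees $N$ complete samples, and achieves $\mathrm{err}_{\mathcal D}\le\varepsilon$ with probability at least $2/3$ for every admissible family.

(a) If $\nu(t\ge T/2)\ge1/2$ and $\mathcal D=\mathcal D_0$, then
$$N\ge \frac{c\,T^{d+1}\varepsilon^{-2}}{\log^{3(d+1)}(T/\varepsilon)}.$$

(b) If $\nu(t\ge T/2)=1$, there is a locally flat $\mathcal D$ for which
$$N\ge \frac{c\,T^{d+1}\varepsilon^{-\kappa}}{\log^{3(d+1)}(T/\varepsilon)}.$$

Both statements hold for every $m_0\ge0$.

One dataset also serves all observables, and the dependence on system size is only additive.

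**Corollary 3 (All observables at once).** With $\log(1/\delta)$ replaced by $\log(n/\delta)$, Theorem 1 holds simultaneously for all normalized bounded-degree observables with fixed locality and degree bounds.

The learner of Theorem 1 searches exponentially many candidates, whereas the regression of Ref. [1] takes polynomial time at fixed $k$. The earlier exponent can also be improved under that restriction.

**Theorem 4 (Polynomial-time learning).** Fix $k\ge0$. In the setting of Theorem 1, a classical learner achieves $\mathrm{err}_{\mathcal D}\le\Delta_k+\varepsilon$ for all locally flat $\mathcal D$, with probability at least $1-\delta$, from
$$N=\widetilde O\!\left(\frac{(1+T)^{dk+(d/2+1)m_0+1}}{\varepsilon^2}\log\frac1\delta\right)$$
samples. Its running time is polynomial in $N$ for each Pauli term of $O$.

## III. Physical Origin of the Exponents

Three mechanisms set the upper bounds. We use normalized Schatten norms $\|B\|_p=(2^{-n}\operatorname{tr}|B|^p)^{1/p}$, so that $\|\sum_Pc_PP\|_2^2=\sum_P|c_P|^2$. The unsubscripted norm is the operator norm.

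### A. The light cone has a short description

Fix a string $Q$ of weight at most $q$ and an accuracy $0<\eta\le1$. Let $Q_R(z,t)$ be its evolution under the terms of $H$ supported in $\Lambda_Q$, the set of sites within distance $R$ of $Q$. The Lieb–Robinson bound [14] states that

$$\|Q(z,t)-Q_R(z,t)\|\le Ce^{-\mu(R-vt)}\tag{1}$$

for constants $\mu,v>0$. We choose $R$ to make this at most $\eta/2$ for $t\le T$. Then $|\Lambda_Q|\le\ell=O((1+T+\log(1/\eta))^d)$.

The evolved operator may involve $4^\ell$ strings. The Hamiltonian that generates it, however, has only $O(\ell)$ coefficient functions, and each needs few bits per unit time.

**Lemma 5.** There is a known finite set $\mathcal N_Q$ of Hermitian operator functions $G(z,t)$ with $\|G\|\le1$ and
$$\log|\mathcal N_Q|\le\mathcal K:=C(1+T)\,\ell\,\log^2\frac{2+T}{\eta},$$
such that every admissible family satisfies $\sup_{z,t}\|G(z,t)-Q(z,t)\|\le\eta$ for some $G\in\mathcal N_Q$. For static families the factor $1+T$ is absent.

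The proof is in Appendix A. The number of parameters enters only through $C$.

### B. Entangled states amplify weak correlations

For Hermitian $E=\sum_Pc_PP$, write $\|E\|_{\mathcal D}^2=\mathbb E_{\rho\sim\mathcal D}\operatorname{tr}(\rho E)^2$.

**Lemma 6.** For locally flat $\mathcal D$ we have $\|E\|_{\mathcal D}^2=\sum_P\gamma_Pc_P^2$, where $\gamma_P\le(2/3)^{|P|}$ in general and $\gamma_P=3^{-|P|}$ for $\mathcal D_0$. Consequently,

$$\|E\|_{\mathcal D}\le\|E\|_{\mathcal D_0}^{2/\kappa}\,\|E\|^{1-2/\kappa}.\tag{2}$$

*Proof.* The first statement is from Ref. [2], and we recall the argument. Invariance under Pauli conjugation removes the cross terms. Clifford invariance makes $\gamma_P=\mathbb E\operatorname{tr}(\rho P)^2$ equal for the $3^{|P|}$ strings with a given support. Their sum is at most $2^{|P|}$ because reduced states have purity at most one. For $\mathcal D_0$, each qubit matches $P$ with probability $1/3$.

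Now put $\beta=2/\kappa$, so that $2/3=3^{-\beta}$. Hölder's inequality gives
$$\sum_P(2/3)^{|P|}c_P^2\le\Big(\sum_P3^{-|P|}c_P^2\Big)^\beta\Big(\sum_Pc_P^2\Big)^{1-\beta},$$
and $\sum_Pc_P^2\le\|E\|^2$. ∎

A weight-$w$ correlation is visible in a fraction $3^{-w}$ of the training states, yet it can contribute $(2/3)^w$ to the squared test error. Setting $(2/3)^w=\varepsilon^2$ gives $3^w=\varepsilon^{-\kappa}$.

### C. Parameters act through fluctuations

Within the light cone, $V_j$ can have operator norm of order $\ell$, which is the scale used in Ref. [1]. Its typical value is only $\sqrt\ell$. Since the error is an average over states, the typical value determines the resolution needed in $z$. Write $Q(z,t)=\sum_Pb_{Q,P}(z,t)P$.

**Lemma 7.** There is a known partition of $[-1,1]^{m_0}\times[0,T]$ into
$$n_c=O\big((1+T)^{m_0+1}\ell^{m_0/2}\big)$$
rectangular cells with the following property. For every admissible family there are real functions $f_P$, zero unless $P$ is supported in $\Lambda_Q$, such that $\sum_P(b_{Q,P}-f_P)^2\le\eta^2$ everywhere. On each cell, rescaled to $[-1,1]^{m_0+1}$, each $f_P$ is a polynomial of degree $O(\log(2/\eta))$ whose coefficients have absolute sum at most $16$.

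The proof is in Appendix B.

## IV. Building the Models

### A. Model construction and training

Each snapshot gives a label $Y_Q$ with $|Y_Q|\le3^q$ and $\mathbb E[Y_Q\mid z,t,\rho]=F_Q(z,t,\rho)$ [13]. For each $Q$, choose $\widehat G_Q\in\mathcal N_Q$ to minimize
$$\sum_{i=1}^N\big(Y_{Q,i}-\operatorname{tr}[\rho_iG(z_i,t_i)]\big)^2.$$
The model is
$$\widehat F_O=\operatorname{tr}[\rho\,\widehat O(z,t)],\qquad \widehat O=a_II+\sum_Qa_Q\widehat G_Q.$$

We need a form of the standard least-squares bound that avoids a union bound over the terms of $O$. It is proved in Appendix A.

**Lemma 8.** Consider regression problems indexed by $s$, all using the same $N$ independent samples. Problem $s$ has a label bounded by $B$ and a class of at most $e^{\mathcal K}$ functions bounded by $B$. Let $e_s(f)$ be the mean squared distance of $f$ from the conditional mean of the label, and let $e_s^*$ be its minimum over the class. Suppose $\hat f_s$ minimizes the empirical mean squared loss over the class to within $\zeta$. For fixed weights $p_s\ge0$ with $\sum_sp_s\le1$, with probability at least $1-\delta$,

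$$\sum_sp_se_s(\hat f_s)\le3\sum_sp_se_s^*+2\zeta+128B^2\,\frac{\mathcal K+\log(1/\delta)}N.\tag{3}$$

### B. Proof of Theorem 1 and Corollary 3

Assume $\Gamma>0$, since otherwise $F_O$ is a known constant. Apply Lemma 8 with $p_Q=|a_Q|/\Gamma$, $B=3^q$ and $\zeta=0$. Lemma 5 gives $e_Q^*\le\eta^2$. For $N\ge C(\mathcal K+\log(1/\delta))/\eta^2$, convexity and Eq. (3) give
$$\mathrm{err}_{\mathcal D_0}^2\le\Gamma^2\sum_Qp_Qe_Q(\widehat G_Q)\le4\Gamma^2\eta^2$$
with probability at least $1-\delta$. Taking $\eta=c\varepsilon$ proves (a).

On the same event, apply Eq. (2) to $E=\widehat O(z,t)-O(z,t)$, which has norm at most $2\Gamma$. Averaging over $\nu$ with Jensen's inequality yields
$$\mathrm{err}_{\mathcal D}\le\mathrm{err}_{\mathcal D_0}^{2/\kappa}(2\Gamma)^{1-2/\kappa}\le2\Gamma\eta^{2/\kappa}$$
for every locally flat $\mathcal D$. Taking $\eta=c\varepsilon^{\kappa/2}$ proves (b).

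For Corollary 3, apply Lemma 8 separately to each of the at most $(4n)^q$ strings of weight at most $q$, and take a union bound. The displays above then hold for every $O$. ∎

The proof of (a) does not use the form of $\mathcal D_0$. It applies whenever the training and test states have the same distribution. For a fixed initial state it gives the exponent $d+1$, compared with $(d+1)m_0+1$ in Ref. [1].

### C. Proof of Theorem 4

For each $Q$ there are at most $n_k=O(\ell^k)$ strings $P$ in $\Lambda_Q$ with $|P|\le k$. By Lemma 6, the label $3^{|P|}\operatorname{tr}(\rho P)Y_Q$ has conditional mean $b_{Q,P}(z,t)$ given $(z,t)$. It is bounded by $3^{k+q}$.

Fit this label by least squares over the piecewise polynomials of Lemma 7, imposing the bound $16$ on each cell. This is a convex quadratic program with $\widetilde O(n_c)$ variables, which can be solved to accuracy $\eta^2/n_k$ in polynomial time. Round the coefficients toward zero on a grid fine enough that each function changes by at most $\eta^2/n_k$. Call the result $\hat f_{Q,P}$.

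The rounded functions form a class of log-cardinality $\widetilde O(n_c)$. Within it, $\hat f_{Q,P}$ is an empirical minimizer with tolerance $\zeta=O(\eta^2/n_k)$. Lemma 7 gives $\sum_Pe^*_{Q,P}\le4\eta^2$.

Apply Lemma 8 with weights $p_Q/n_k$. For $N=\widetilde O(n_k(n_c+\log(1/\delta))/\eta^2)$ it gives $\sum_{Q,P}p_Q\,e_{Q,P}(\hat f_{Q,P})=O(\eta^2)$. Set
$$\widehat O=a_II+\sum_{Q,P}a_Q\hat f_{Q,P}P,$$
and let $O^{\le k}(z,t)$ be the part of $O(z,t)$ of weight at most $k$. Strings outside $\Lambda_Q$ have total squared coefficient at most $\eta^2$, so
$$\mathbb E_\nu\|\widehat O-O^{\le k}\|_2^2=O(\Gamma^2\eta^2).$$
Lemma 6 gives $\|\cdot\|_{\mathcal D}\le\|\cdot\|_2$ and $\|O(z,t)-O^{\le k}(z,t)\|_{\mathcal D}\le\Delta_k$. Take $\eta=c\varepsilon$ and note that $n_kn_c=\widetilde O((1+T)^{dk+(d/2+1)m_0+1})$. ∎

## V. Dynamics That Saturate the Bounds

We now prove Theorem 2. The hard families have $V_j=0$ for $j\ge1$. They store about $T^{d+1}$ unknown signs in low-order correlations of a single evolved observable.

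### A. Filling the light cone with visible bits

Fix integers $L\ge1$ and $0\le w\le L$, and an angle $0<\theta\le1/20$. A *line* means a lattice line in the first direction. Take two adjacent blocks
$$\mathsf U=[1,L]^d,\qquad\mathsf V=[L+1,2L]\times[1,L]^{d-1}.$$
Let $o=(0,1,\dots,1)$, and let $S$ be the $w$ sites preceding $o$ on its line. These qubits together form the *system*.

There are $M=L^{d+1}$ pairs $(u,v)\in\mathsf U\times\mathsf V$ that share a line. Assign a sign $A_{uv}$ to each, and define
$$\Phi_A=\frac1{\sqrt M}\sum_{(u,v)}A_{uv}Z_uZ_v,\qquad U_A=e^{-i\theta X_o\Phi_A/2}\prod_{s\in S}\mathrm{CNOT}_{s\to o}.$$
With $Z_S=\prod_{s\in S}Z_s$, direct conjugation gives

$$\begin{aligned}
U_A^\dagger Z_oU_A&=Z_S\,[\cos(\theta\Phi_A)Z_o+\sin(\theta\Phi_A)Y_o],\\
U_A^\dagger Y_oU_A&=Z_S\,[\cos(\theta\Phi_A)Y_o-\sin(\theta\Phi_A)Z_o],\\
U_A^\dagger X_oU_A&=X_o.
\end{aligned}\tag{4}$$

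The next two lemmas, proved in Appendix C, turn $U_A$ into admissible dynamics.

**Lemma 9.** $U_A$ has a nearest-neighbor circuit of depth $O(L)$ in which each $A_{uv}$ enters through a single gate, with generator $\theta A_{uv}Z\otimes Z/(2\sqrt M)$.

**Lemma 10.** Take a nearest-neighbor circuit of depth $D$ on $n'$ qubits. Write its gates, up to phase, as $e^{-ih}$ with $h$ traceless and $\|h\|\le2\pi$. For $0<\zeta<1/2$, there is an admissible Hamiltonian whose propagator is within $\zeta$ of the circuit, in operator norm and up to phase, for all $t\ge CD\sqrt{\log(n'D/\zeta)}$. Changing one generator from $h$ to $h'$ changes the propagator by at most $\|h-h'\|$ at every $t\ge0$.

Let $\mathcal D_w$ place a GHZ state on $S$, rotate it by independent random single-qubit Cliffords, and use $\mathcal D_0$ on all other qubits. This distribution is locally flat, and for $w=0$ it is the training distribution. Put $F_A(\rho)=\operatorname{tr}(\rho U_A^\dagger Z_oU_A)$, and let $\nu'$ be $\nu$ conditioned on $t\ge T/2$.

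**Lemma 11.** Suppose $\varepsilon\le\theta(2/3)^{w/2}/60$. Any model $\widehat F$ determines signs $\widehat A$ such that, if $\widehat F$ is within $2\varepsilon$ of $F_A$ in $L^2(\nu'\times\mathcal D_w)$, then at most $0.09M$ of these signs are wrong.

*Proof.* By Lemma 6, the functions $\chi_{uv}(\rho)=\operatorname{tr}(\rho Z_SY_oZ_uZ_v)$ are orthogonal under $\mathcal D_w$, with a common squared norm $\gamma$. For $w\ge1$ the GHZ state has at least $2^{w-1}$ stabilizers of full weight. Hence $\gamma\ge(2/3)^w/54$, and this also holds for $w=0$.

Let $\hat c_{uv}=\gamma^{-1}\mathbb E[\widehat F\chi_{uv}]$, and define $c_{uv}$ in the same way from $F_A$. Bessel's inequality gives
$$\|\hat c-c\|_{\ell^2}\le2\varepsilon/\sqrt\gamma\le0.245\,\theta.$$

By Eq. (4), $c_{uv}$ is the coefficient of $Z_uZ_v$ in $\sin(\theta\Phi_A)$. Hypercontractivity states that a degree-two polynomial $f$ in independent random signs obeys $\|f\|_6\le5\|f\|_2$ [15]. Since $\|\Phi_A\|_2=1$,
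$$\|c-\theta A/\sqrt M\|_{\ell^2}\le\|\sin(\theta\Phi_A)-\theta\Phi_A\|_2\le\tfrac{125}6\theta^3\le0.053\,\theta.$$

Thus $\|\hat c-\theta A/\sqrt M\|_{\ell^2}\le0.3\,\theta$. Let $\widehat A=\operatorname{sign}\hat c$. Each wrong sign contributes at least $\theta^2/M$ to the squared distance, which proves the claim. ∎

### B. Hiding the rest of the snapshot

By Eq. (4), the outcome at $o$ carries information about $A$ only when every qubit of $S$ was prepared in the $Z$ basis. This has probability $3^{-w}$. The learner also sees the other qubits, however, and their outcomes could reveal $A$ more quickly. We prevent this by appending a circuit that encrypts those outcomes.

Call the *reduced record* of a sample the tuple consisting of $(z,t)$, the input states of the system qubits, and the basis and outcome at $o$.

**Lemma 12 (Erasure).** For every $N$ there are nearest-neighbor circuits $W_{\mathbf k}$, indexed by a key $\mathbf k$, that act as the identity on $o$. They have depth $O(L\log^2(2NL))$ and use $\mathrm{poly}(N,L)$ qubits. Draw $\mathbf k$ uniformly, once. Then $N$ complete samples from $W_{\mathbf k}U_A$ can be simulated to total variation error $0.01$ from $N$ reduced records of $U_A$, by a procedure that does not depend on $A$.

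The proof is in Appendix D. Each system qubit is spread over a cat state longer than the training set. The key is then combined with the randomness of the inputs to produce a fresh one-time pad in every run.

### C. Proof of Theorem 2

Take $L=\lfloor cT/\log^3(T/\varepsilon)\rfloor$, and choose the remaining parameters as follows.

- In case (a), let $w=0$, $\theta=60\varepsilon$ and $N=\lfloor M/(100\theta^2)\rfloor$. Use the circuit $U_A$.
- In case (b), let $\theta=1/20$, let $w$ be the largest integer with $(2/3)^{w/2}\ge1200\varepsilon$, and let $N=3^wM$. Use the circuit $W_{\mathbf k}U_A$ with a uniform key.

In case (b), $3^w=\Theta(\varepsilon^{-\kappa})$. In both cases the hypothesis of Lemma 11 holds, and the assumption on $T$ ensures $L\ge\max(w,1)$. It suffices to show that these values of $N$ are too small, since a learner can always discard samples.

Apply Lemma 10 with $\zeta=\min\{\varepsilon/4,1/(100N)\}$. The numbers of qubits and samples are polynomial in $T/\varepsilon$. The circuit is therefore completed by time $O(L\log^{5/2}(T/\varepsilon))\le T/2$, provided the constant in $L$ is small enough.

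Since $W_{\mathbf k}$ commutes with $Z_o$, the true target is within $2\zeta\le\varepsilon/2$ of $F_A$ for $t\ge T/2$. A successful model is then within $\sqrt2\,\varepsilon+\varepsilon/2\le2\varepsilon$ of $F_A$ in $L^2(\nu'\times\mathcal D_w)$. By Lemma 11, the expected fraction of wrong signs is at most $1/3+0.09<0.43$.

We now use Assouad's argument [16]. Let $\mathsf P_A$ be the law of the dataset, averaged over the key in case (b). We claim that
$$\mathrm{TV}(\mathsf P_A,\mathsf P_{A'})\le0.1\tag{5}$$
whenever $A$ and $A'$ differ in one sign. For uniformly random $A$, every sign is then guessed wrongly with probability at least $(1-0.1)/2=0.45$, which is a contradiction.

In case (a), Lemmas 9 and 10 show that the two propagators differ by at most $\theta/\sqrt M$ at all times. On any pure input, the two outputs have overlap at least $1-\theta^2/(2M)$. The two $N$-run states therefore have trace distance at most $\sqrt{N\theta^2/M}\le0.1$. This proves Eq. (5), even for joint measurements of all outputs.

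In case (b), first compare the reduced records of $U_A$ and $U_{A'}$. Unless all qubits of $S$ are prepared in the $Z$ basis, Eq. (4) shows that the outcome at $o$ has the same law for both. If they are all so prepared, the output states again have overlap at least $1-\theta^2/(2M)$, and measurement cannot decrease the overlap. The Bhattacharyya coefficient of one reduced record is thus at least $1-3^{-w}\theta^2/(2M)$. For $N$ records the total variation distance is at most
$$\sqrt{N3^{-w}\theta^2/M}=0.05.$$
For each of $A$ and $A'$, Lemma 12 adds at most $0.01$, and replacing the circuit by the Hamiltonian adds at most $N\zeta\le0.01$. The total is at most $0.09$, which proves Eq. (5). ∎

## VI. Discussion and Outlook

The number of experiments needed to learn a driven local family is set by the spacetime volume of a light cone. A fixed number of control parameters changes only the constant. Generalizing from product states to all locally flat distributions raises the accuracy exponent from $2$ to $\kappa$, and no learner avoids this cost uniformly in the system size.

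Three questions remain open. First, our hard instances are driven, so we have not shown that the exponent $d$ is optimal for static Hamiltonians. Second, Theorem 2(b) uses late-time data. When training also covers early times, Hamiltonian learning [7,8] may permit a smaller accuracy exponent. Third, we do not know whether polynomial-time learners can close the gap between Theorems 1 and 4.

## Appendix A: Covering and least squares

**Proof of Lemma 5.** The restricted Hamiltonian $H_R$ has $O(\ell)$ coefficient functions. Divide $[0,T]$ into $O(1+T)$ intervals of length at most $\omega$. On an interval with midpoint $\tau_0$, expand each coefficient in $s=2(\tau-\tau_0)/\omega\in[-1,1]$. By Cauchy's estimate, the coefficient of $s^p$ has magnitude at most $J2^{-p}$.

Keeping $O(\log(1/\zeta))$ terms, each rounded to $O(\log(1/\zeta))$ bits, gives uniform error at most $\zeta$. The rounded functions define a Hamiltonian $H'$ on $\Lambda_Q$ that is specified by $O((1+T)\ell\log^2(1/\zeta))$ bits. Let $\mathcal N_Q$ consist of the evolutions of $Q$ under all Hamiltonians with such a description.

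By Duhamel's formula, the evolutions of $Q$ under $H_R$ and $H'$ differ by at most
$$2\int_0^T\|H_R-H'\|\,d\tau\le CT\ell\zeta.$$
Choose $\zeta=c\eta/((1+T)\ell)$ and add the error in Eq. (1). For a static family, one number per coefficient suffices. ∎

**Proof of Lemma 8.** Consider one problem, with class $\mathcal F$, label $Y$ and conditional mean $f_*$. Put $\xi_f=(Y-f)^2-(Y-f_*)^2$. Then
$$\mathbb E\xi_f=e(f),\qquad|\xi_f|\le4B|f-f_*|\le8B^2,\qquad\mathbb E\xi_f^2\le16B^2e(f).$$
Let $\lambda=1/(32B^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\lambda\xi_f}\le e^{-\lambda e(f)/2},\qquad\mathbb Ee^{\lambda\xi_f}\le e^{3\lambda e(f)/2}.$$

Let $\Sigma_f$ be the sum of $\xi_f$ over the samples, and let $f_0$ attain $e^*$. Since $\Sigma_{\hat f}\le\Sigma_{f_0}+N\zeta$,
$$e^{\lambda Ne(\hat f)/2}\le e^{\lambda N\zeta}\,e^{\lambda\Sigma_{f_0}}\sum_{f\in\mathcal F}e^{\lambda Ne(f)/2-\lambda\Sigma_f}.$$
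The last sum has expectation at most $|\mathcal F|$. Taking square roots and applying Cauchy–Schwarz gives
$$\mathbb E\exp\!\Big[\tfrac{\lambda N}4\big(e(\hat f)-3e^*-2\zeta\big)\Big]\le e^{\mathcal K/2}.$$
By convexity of the exponential, the same bound holds for the $p_s$-weighted sum of the exponents, with any unused weight placed on the exponent zero. Markov's inequality then gives Eq. (3). ∎

## Appendix B: Proof of Lemma 7

All operators in this appendix refer to $H_R$. Fix a real point $(z^*,t^*)$ in the domain, and write
$$Q_R(z,t)=U_z(t^*,0)^{-1}\,K(z,t)\,U_z(t^*,0),\qquad K(z,t)=U_z(t,t^*)^{-1}QU_z(t,t^*).$$
We bound the analytic continuation of each factor.

*The middle factor.* The idea of continuing in time over a fixed width is taken from Ref. [1]. Let $|z_j|\le2$ and $|\tau-t^*|\le\omega$, with both complex. Commutation with $H_R(z,\tau)$ maps a string of weight $w$ to strings of weight at most $w+C$, whose coefficients have absolute sum at most $Cw$.

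A $p$-fold nested commutator with $Q$ therefore has norm at most $C_1^pp!$. The order-$p$ term in the Dyson series of $K$ has norm at most $(C_1|t-t^*|)^p$. Hence $K$ is analytic, with $\|K\|\le2$, for $|t-t^*|\le t_0:=\min\{\omega,1/(2C_1)\}$.

*The outer factors.* The strings in $V_j(\tau)$ split into $O(1)$ groups, each containing at most $\ell$ strings with disjoint supports. Under the normalized trace, the strings in one group behave as independent random signs. Khintchine's inequality states that $\|\sum_ic_i\sigma_i\|_p\le\sqrt p\,(\sum_ic_i^2)^{1/2}$ for such signs and $p\ge2$. It follows that
$$\|V_j(\tau)\|_p\le C\sqrt{p\ell}.$$

Write $z=z^*+y$ with $y$ complex, and expand $U_z(t^*,0)$ in the interaction picture of $H_R(z^*,\cdot)$. The order-$p$ term is a unitary times an ordered integral of products of $p$ unitary conjugates of $\sum_jy_jV_j$. Hölder's inequality for Schatten norms bounds its $4$-norm by
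$$\frac{T^p}{p!}\Big(C\max_j|y_j|\sqrt{p\ell}\Big)^p\le\Big(C_2T\sqrt\ell\max_j|y_j|\Big)^p.$$
Thus $\|U_z(t^*,0)\|_4\le2$ whenever $|y_j|\le y_0:=c/((1+T)\sqrt\ell)$, where we take $c\le1$. The inverse has the same expansion in the reverse order and obeys the same bound.

*Taylor approximation.* Hölder's inequality now gives $\|Q_R(z,t)\|_2\le8$ on the polydisc $|y_j|\le y_0$, $|t-t^*|\le t_0$. Partition the domain into cells whose half-widths are at most $y_0/(2m_0+2)$ in each parameter and $t_0/(2m_0+2)$ in time. This requires $O((1+T)^{m_0+1}\ell^{m_0/2})$ cells.

Expand about the center of a cell in its rescaled coordinates. By Cauchy's estimate, each Taylor coefficient of total degree $p$ has $2$-norm at most $8(2m_0+2)^{-p}$. There are at most $(m_0+1)^p$ of them, so their norms sum to at most $8\cdot2^{-p}$.

Truncate at a degree $O(\log(2/\eta))$ for which the remainder is at most $\eta/2$, and let $f_P$ be the Pauli coefficients of the truncated series. They are real because $Q_R$ is Hermitian at real arguments. Their polynomial coefficients have absolute sum at most $16$. Adding the error in Eq. (1) completes the proof. ∎

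## Appendix C: Realizing the hard dynamics

**Proof of Lemma 9.** The CNOTs from $S$ take depth $O(w)$: swap $o$ past the qubits of $S$, applying each CNOT on the way, and swap it back.

Choose a nearest-neighbor spanning tree of $\mathsf U$ of height $O(L)$, rooted at the neighbor $u_0$ of $o$. Let $\Xi$ apply CNOTs from parents to children, starting at the root. It has depth $O(L)$ and satisfies $\Xi X_{u_0}\Xi^\dagger=\prod_{u\in\mathsf U}X_u$. Define
$$C_{\rm fan}=\Xi\Big(\tfrac{I+X_o}2+\tfrac{I-X_o}2X_{u_0}\Big)\Xi^\dagger.$$
Conjugation by $C_{\rm fan}$ maps $Z_u$ to $X_oZ_u$ for $u\in\mathsf U$, and it fixes $Z_v$ for $v\in\mathsf V$. Hence
$$e^{-i\theta X_o\Phi_A/2}=C_{\rm fan}^\dagger\,e^{-i\theta\Phi_A/2}\,C_{\rm fan}.$$

On each line, the odd–even swap network reverses the $2L$ qubits in $2L$ rounds and swaps every pair exactly once [17]. Insert the gate for $(u,v)$ in a separate layer just before $u$ and $v$ are swapped. Then undo the reversal. This implements $e^{-i\theta\Phi_A/2}$ in depth $O(L)$. ∎

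**Proof of Lemma 10.** Let $h_l$ be the sum of the generators in layer $l$, so that $\|h_l\|\le2\pi n'$. Let $\phi$ be the centered Gaussian density of standard deviation $\sigma$. For a spacing $\tau_1\ge\sigma$, set
$$H(\tau)=\sum_{l=1}^D\phi\big(\tau-(l-\tfrac12)\tau_1\big)\,h_l.$$
For real $s$ and $y$ we have $|\phi(s+iy)|=e^{y^2/(2\sigma^2)}\phi(s)$ and $\sum_l\phi(s-l\tau_1)\le\phi(0)+1/\tau_1\le2/\sigma$. Every Pauli coefficient is therefore bounded on the strip by $4\pi e^{\omega^2/(2\sigma^2)}/\sigma$. A sufficiently large constant $\sigma$ makes this at most $J$.

Restrict pulse $l$ to $[(l-1)\tau_1,l\tau_1]$ and renormalize it to unit area. The resulting evolution equals the circuit for all $t\ge D\tau_1$. Each pulse changes by at most $4e^{-\tau_1^2/(8\sigma^2)}$ in $L^1$. By Duhamel's formula, the propagator changes by at most $8\pi n'De^{-\tau_1^2/(8\sigma^2)}$. This is at most $\zeta$ for $\tau_1=C\sqrt{\log(n'D/\zeta)}$.

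The last claim also follows from Duhamel's formula, since each pulse has unit area. ∎

## Appendix D: Proof of Lemma 12

Let $n_w=\lceil C\log(2NL)\rceil$ and $K=N+n_w$. Like all other qubits, the ancillas below start in random Pauli eigenstates known to the learner.

**Step 1: Forcing a measurement.** Let $P$ be a Pauli operator on one or two qubits. Take $n_w$ fresh *witness* qubits and apply
$$\tfrac{I+P}2\otimes I+\tfrac{I-P}2\otimes X$$
to each in turn. The witnesses are used for nothing else.

With probability $1-(8/9)^{n_w}$, some witness is both prepared and measured in the $Z$ basis. Its final measurement commutes with all later gates, so it can be performed immediately. Comparing its outcome with its input implements a projective measurement of $P$.

On this event, all outcomes have the same law as in an *ideal experiment*, in which $P$ is measured at that moment and every witness is flipped if the result is $-1$. The event depends only on the choices of bases. We may therefore analyze the ideal experiment with all intermediate results made public. The outcomes of the witnesses can be simulated from those results.

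**Step 2: One chain.** For each system qubit $\mathsf a_0\ne o$, take ancillas $\mathsf a_1,\dots,\mathsf a_K$ and $\mathsf c_1,\dots,\mathsf c_K$, and an independent key $\mathbf k\in\{0,1\}^K$. The cat state below is made by neighboring parity measurements, as in Ref. [18]. Recording all results as bits, perform these operations:

1. For $j\ge1$, measure $X$ on $\mathsf a_j$ and $Z$ on $\mathsf c_j$, with results $\xi_j$ and $x_j$.
2. For $j\ge1$, measure $Z_{\mathsf a_{j-1}}Z_{\mathsf a_j}$, with result $g_j$.
3. Apply a controlled-$Z$ between $\mathsf c_j$ and $\mathsf a_j$ whenever $\mathbf k_j=1$.
4. For $0\le j\le K$, measure $X$ on $\mathsf a_j$, with result $\xi'_j$.

The circuit $W_{\mathbf k}$ does this for all chains, using Step 1 for each measurement.

Condition on the results of operation 1, and suppose $\mathsf a_0$ starts in the basis state $|y\rangle$. After operation 2, qubit $\mathsf a_j$ has the value $y\oplus g_1\oplus\dots\oplus g_j$. Multiplying the amplitudes of operations 2–4 gives
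$$\pm\,2^{-K}\,\frac{(-1)^{ym}}{\sqrt2},\qquad m=\xi'_0+\sum_{j=1}^K(\xi_j+\xi_j')+\mathbf k\cdot x\pmod 2,\tag{6}$$
where the overall sign does not depend on $y$.

The Kraus operator on $\mathsf a_0$ is thus $\pm2^{-K}$ times the bra of the $X$ eigenstate with eigenvalue $(-1)^m$. This description remains valid when $\mathsf a_0$ is entangled with other qubits. The $2K$ bits $g_j,\xi'_j$ with $j\ge1$ are therefore uniform and independent of the system. The bit $m$ is the result of measuring $X$ on $\mathsf a_0$, and Eq. (6) determines $\xi_0'$. At the end, all chain qubits are in a product state fixed by the public results, so their final outcomes can be simulated from those results.

**Step 3: The pad.** Across the $N$ runs, the vectors $x^{(1)},\dots,x^{(N)}$ of one chain are independent and uniform in $\mathbb F_2^K$. They are linearly dependent with probability at most $2^{N-K}=2^{-n_w}$.

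Condition on all results of operation 1, and suppose these vectors are linearly independent in every chain. The bits $\mathbf k\cdot x^{(i)}$, over all runs and chains, are then independent and uniform. The joint law of the bits $m$ and the reduced records does not depend on the keys. By Eq. (6), all the bits $\xi'_0$ are consequently uniform and independent of the reduced records and of the other public results. Moreover, $W_{\mathbf k}$ does not change the law of the reduced records, because it acts trivially on $o$.

The simulator works as follows. It samples the inputs of the other qubits and the results of operation 1. It draws the results of operations 2 and 4 uniformly. It then samples the remaining final outcomes from the resulting product states.

There are at most $3L^d$ chains, each with at most $5K$ measurements. The simulation error is therefore at most
$$3L^d\big[5KN(8/9)^{n_w}+2^{-n_w}\big]\le0.01$$
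when the constant in $n_w$ is large enough.

**Step 4: Geometry.** Each line contains at most $3L+1$ system qubits, lying in an interval $I_0$. Continue the line with consecutive intervals $I_1,\dots,I_K$ of length $O(Ln_w)$. For all chains on that line, $I_j$ holds $\mathsf a_j$, $\mathsf c_j$ and the witnesses of the measurements with index $j$. The witnesses for the last measurement of $\mathsf a_0$ are placed in $I_1$.

Every gate acts within some $I_{j-1}\cup I_j$. Treating odd and even $j$ separately gives $O(n_w)$ layers of disjoint two-qubit gates, with each layer confined to disjoint intervals of length $O(Ln_w)$. Odd–even transposition sorting brings the partners of each gate together, and later restores their positions, in depth $O(Ln_w)$. The total depth is $O(Ln_w^2)$, and the number of qubits is $O(L^dKn_w)$. ∎
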